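\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Mean}{Mean}
\DeclareMathOperator{\Key}{Key}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
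\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\top}}

\title{Decentralized Hypergradient Estimation with\\ Logarithmically Many Rounds of Vector Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized bilevel optimization requires a network of agents to multiply a vector by the inverse of the average of their $q\times q$ Hessians. Existing algorithms either exchange matrices, or exchange vectors for a number of rounds that grows with the condition number $\kappa$. Lower bounds of order $\sqrt{\kappa}\log\frac1\epsilon$ suggest that this choice is forced, but they restrict what the agents may compute. In this paper we determine the round complexity of deterministic algorithms whose only restriction is that their real-valued messages depend continuously on the data. We show that $\cO(\log q)$ rounds of vector messages suffice on any fixed network, for every condition number and every accuracy, even when all messages are polynomials in the data. This is not possible by compressing the Hessians: in the same model, approximating the log-determinant takes $q(q+1)/2$ numbers. We also prove a matching topological lower bound. For two agents sending $C$ vectors per round, with $\log q\le C\le q$, the optimal number of rounds is $\Theta(\min\{\sqrt\kappa\log\frac1\epsilon,\ \frac{\log q}{\log C}\})$. Thus the classical bound holds for all continuous algorithms when the dimension is exponentially large, and it is false when the dimension is polynomial. The upper bound extends to every finitely parametrized family of smooth convex problems. It relies on exact real arithmetic and is not a numerical method.
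\end{abstract}

\section{Introduction}
In decentralized bilevel optimization, $n$ agents on a network solve
\begin{equation}\label{eq:dbo}
\min_{x\in\R^p}\ \Phi(x)=\frac1n\sum_{i=1}^n f_i(x,y^*(x)),\qquad
\text{s.t.}\quad y^*(x)=\argmin_{y\in\R^q}\frac1n\sum_{i=1}^n g_i(x,y),
\end{equation}
where $f_i$ and $g_i$ are private to agent $i$, and $g_i$ is strongly convex in $y$. Let $H_i=\nabla_y^2g_i$ and $b_i=\nabla_yf_i$, with all derivatives taken at $(x,y^*(x))$. The hypergradient is
\begin{equation}\label{eq:z}
\nabla\Phi(x)=\frac1n\sum_{i=1}^n\left(\nabla_xf_i-\nabla^2_{xy}g_i\,z\right),\qquad
z=\Big(\sum_{i=1}^nH_i\Big)^{-1}\Big(\sum_{i=1}^nb_i\Big).
\end{equation}
The Hessian-inverse-gradient product (HIGP) $z$ is not an average of the local products $H_i^{-1}b_i$. This is the main difficulty that \eqref{eq:dbo} adds to ordinary decentralized optimization.

The first algorithms handled it by exchanging matrices \citep{chen2022,yang2022}. \citet{chen2023} showed that vectors are enough, by running gradient tracking on the quadratic that $z$ minimizes. Their messages contain $2q$ real numbers instead of $q^2$. In return, the number of rounds must apparently depend on the condition number $\kappa$ and the accuracy $\epsilon$, whereas one summation of the Hessians would give $z$ exactly. This leaves a basic question:
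\begin{center}
\emph{How many rounds does it really cost to send vectors instead of matrices?}
\end{center}
The accepted answer is a factor $\sqrt\kappa\log\frac1\epsilon$ \citep{arjevani2015,scaman2017}. It is proved for algorithms whose messages lie in certain linear spans. Some restriction is needed, because a discontinuous encoding can pack a rounded matrix into one real number. The natural way to exclude such encodings is to require continuity, as in the real-number communication models that go back to \citet{abelson1980}. We answer the question under this requirement alone, and the answer differs from the accepted one.

\subsection{Our contributions}
\begin{itemize}[leftmargin=*]
\item We construct a continuous algorithm that computes $z$ to any accuracy, for any condition number, in $\cO(n(1+\log q/\log C))$ rounds with $C$ vectors per message. Its messages can be taken to be polynomials. For two agents and $C=2$ it exchanges $\cO(q\log q)$ numbers in total. The construction solves every smooth convex problem in which each agent's data consist of $m$ real numbers, with $\log m$ in place of $\log q$ (Theorem~\ref{thm:upper}). It therefore also covers the lower level problem and the whole hypergradient (Corollary~\ref{cor:bilevel}).

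\item We prove a lower bound for all continuous algorithms, with unlimited local computation and memory (Theorem~\ref{thm:lower}). On a ring it matches the better of our algorithm and Chebyshev iteration, up to a constant factor when $C\ge\max\{n,\log q\}$, and up to a factor $\log\log q$ when $n$ and $C$ are fixed (Theorem~\ref{thm:main}). In sufficiently high dimension it removes the span assumption from the bound $\Omega(n\sqrt\kappa\log\frac1\epsilon)$.

\item We show that the upper bound does not come from a general way of compressing data. In the same model, the single number $\log\det(H_1+H_2)$ cannot be approximated with less communication than a full matrix (Proposition~\ref{prop:logdet}).
\end{itemize}
Our results count real numbers, as the per-iteration complexities in the bilevel literature do. They concern deterministic algorithms with exact local data, and make no claim about bits or samples.

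\begin{table}[t]
\caption{Computing the HIGP on a ring of $n$ agents. `Message' is the number of reals sent over an edge in one round. Lower bounds are listed below the line.}
\label{table:compare}
\begin{center}\small
\begin{tabular}{lccc}
\toprule
\textbf{Result}&\textbf{Algorithms}&\textbf{Message}&\textbf{Rounds}\\
\midrule
Summing the Hessians&linear&$q^2$&$\cO(n)$\\
\citet{chen2023}, noiseless&span&$2q$&$\mathrm{poly}(n,\kappa)\log\frac1\epsilon$\\
Chebyshev iteration&span&$q$&$\cO(n\sqrt\kappa\log\frac1\epsilon)$\\
\textbf{This paper}&polynomial&$Cq$&$\cO\big(n(1+\frac{\log q}{\log C})\big)$\\
\midrule
\citet{scaman2017}, on a path&span&any&$\Omega(n\sqrt\kappa\log\frac1\epsilon)$\\
\textbf{This paper}&continuous&$Cq$&$\Omega\big(n\min\{\sqrt\kappa\log\frac1\epsilon,\,1+\frac{\log q}{\log(nC\log q)}\}\big)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Related work}
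\textbf{Bilevel optimization.} After \citet{chen2023}, single-loop decentralized methods obtained linear speedup without bounded heterogeneity; see \citet{zhu2024} and the references there. \citet{chenji2025} study how the oracle complexity of bilevel problems depends on $\kappa$.

\textbf{Lower bounds for distributed optimization.} The multi-round bounds of \citet{arjevani2015}, \citet{scaman2017} and \citet{tyurin2026} place structural restrictions on the algorithm, so that coordinates are discovered one at a time. \citet{arjevani2015} also prove an unrestricted bound for one round, measured in bits, and ask for unrestricted multi-round bounds. We treat the version of that question with exact real messages. Bit complexity \citep{tsitsiklis1987,alistarh2021} is a different measure. If the matrix is accessed only through matrix-vector products, the bound $\sqrt\kappa\log\frac1\epsilon$ holds for all algorithms, already in polynomial dimension \citep{shamir2026}; see also \citet{derezinski2026}. Our agents escape it by applying nonlinear functions to their own matrices.

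\textbf{Real-number communication.} \citet{abelson1980} counted the smooth real messages needed to evaluate a function exactly. For a restricted class of protocols, \citet{luo1993} showed that an exact entry of the inverse of a sum of two $q\times q$ matrices needs $\Omega(q^2)$ messages. Such bounds for exact evaluation do not apply at positive error.

The closest idea to our upper bound is due to \citet{krieg2024}. They recover a vector in $\R^m$ to any accuracy from $\cO(\log m)$ continuous measurements, each chosen \emph{discontinuously} from the earlier results. Related maps appear in \citet{balitskiy2022}. From these works we take the idea of repeatedly narrowing down the cells of a fine subdivision. Recovering a vector in this way is impossible with continuous choices. Our new step is to let the optimization problem make the choices. We also use the counting argument of \citet{johnson1962}, and moment sketches of sparse measures as in \citet{amir2023}. Our lower bound is a topological counterpart of pointer chasing \citep{nisan1993}. It uses the Borsuk--Ulam theorem for products of spheres \citep{fadell1988,ramos1996}.

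\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $(a)_+=\max\{a,0\}$. The unit point mass at $y$ is $\delta_y$. A vector is $j$-sparse if it has at most $j$ nonzero entries. Logarithms are in base $2$ unless a base is shown, except that $\log\det$ is natural.

\section{Preliminaries}
We work under the following three assumptions.

\begin{assumption}[Local data]\label{assump:data}
In the HIGP problem, agent $i$ holds a symmetric $H_i\in\R^{q\times q}$ and $b_i\in\R^q$ with $I\preceq H_i\preceq\kappa I$ and $\|b_i\|\le\kappa$, where $q\ge2$.
\end{assumption}
The bound on $b_i$ only fixes a scale. We assume no similarity between the agents.

\begin{assumption}[Network and bandwidth]\label{assump:network}
The $n\ge2$ agents are the nodes of a known connected undirected graph. In each synchronous round, every agent sends at most $Cq$ real numbers to each neighbor, where $C\ge2$ is an integer. The lengths of the messages are fixed in advance.
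\end{assumption}
The oracle of \citet{chen2023} has $C=2$, and matrix communication corresponds to $C=q$. The ring with $n=2$ is a single edge. On a ring with the usual gossip weights, $n$ is of the order of the inverse square root of the spectral gap.

\begin{assumption}[Continuity]\label{assump:cont}
Every message and output of an agent is a continuous function of its own input and of the messages it has received. These functions are deterministic, and may depend on the problem class, the graph and the target accuracy.
\end{assumption}
This covers gradient tracking, Chebyshev iteration and ADMM with fixed parameters. It also covers local Newton steps, fixed linear sketches of the Hessians, and neural networks with continuous activations applied to the local data. Appendix~\ref{sec:discussion} explains what happens if it is weakened.

\begin{defi}
The round complexity $R$ is the least number of rounds of an algorithm satisfying Assumptions~\ref{assump:network} and~\ref{assump:cont} in which, on every input satisfying Assumption~\ref{assump:data}, every agent outputs $\hat z_i$ with $\|\hat z_i-z\|\le\epsilon\max\{1,\|z\|\}$.
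\end{defi}

\section{Hypergradient Estimation in Logarithmically Many Rounds}
We treat the HIGP as a special case of
\begin{equation}\label{eq:convex}
\min_{y\in\cY}\ h(\theta,y):=\frac1n\sum_{i=1}^nh_i(\theta_i,y),\qquad\theta=(\theta_1,\dots,\theta_n)\in\cP^n.
\end{equation}
Here $\cP\subset\R^m$ is compact, $\cY\subset\R^q$ is compact and convex, the functions $h_i$ are public, and $\theta_i$ is the input of agent $i$. We require that $h_i$ and $\nabla_yh_i$ are jointly continuous, and that $h_i$ is convex and $L$-smooth in $y$. We write
\[
\gap(\theta,y)=h(\theta,y)-\min_{y'\in\cY}h(\theta,y').
\]
For the HIGP, $\theta_i=(H_i,b_i)$, $h_i=\frac12y\T H_iy-b_i\T y$, and $m=q(q+3)/2$.

\subsection{Main challenge}
Continuous messages cannot convey a matrix with fewer numbers than it has entries, however many rounds are used. This remains true when only one scalar is wanted.

\begin{proposition}\label{prop:logdet}
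Let $n=2$ and $\kappa\ge3$. A continuous algorithm in which agent $1$ always outputs $\log\det(H_1+H_2)$ to within $1/15$ exchanges at least $q(q+1)/2$ numbers in total.
\end{proposition}

Any attempt to transmit the Hessians with $o(q^2)$ numbers must therefore fail on some inputs. Our plan is to make it fail only on inputs where the algorithm has already visited an approximate solution.

\subsection{Trimming and the key oracle}
Finely triangulate a cube containing $\cP$, and number the vertices $1,\dots,N$. Let $w\in\R_+^N$ be the barycentric coordinates of an agent's input. Then $w$ is continuous in the input and $(m+1)$-sparse, and any one index in its support locates the input accurately. A $j$-sparse vector can be sent with $2j$ linear measurements, whatever $N$ is. So we would like to shrink the support of $w$ continuously without making it empty.

Given a public \emph{key} $y\in\cY$ and an integer $j<N$, define
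\begin{equation}\label{eq:trim}
w^y_v=w_v\exp\Big(\sum_{l=1}^qy_lv^l\Big),\qquad
\Trim_j(w,y)_v=\big(w^y_v-w^y_{(j+1)}\big)_+,\qquad v=1,\dots,N,
\end{equation}
where $w^y_{(j+1)}$ is the $(j+1)$-th largest entry of $w^y$. This map is continuous. Its value is $j$-sparse and supported inside the support of $w$. For $w\ne0$ it vanishes exactly when $y$ lies in the \emph{list}
\[
\Lambda_j(w)=\{y\in\cY:\ \text{at least $j+1$ entries of $w^y$ equal its maximum}\}.
\]
If $w$ is $Cj$-sparse and $j\ge2Cq$, the list has fewer than $2C$ points (Lemma~\ref{lem:list}).

The agents now need a key that is on nobody's list, and convexity supplies one. They evaluate $h$ on the lists, average the best points, and take a gradient step. The result is strictly better than every listed point, and hence is not listed, unless it is already nearly optimal.

Algorithm~\ref{algo:key} does this continuously. Lists jump as the data vary, so each agent replaces its list by a weighted point set $\mu_i$ whose weights fade in and out. The linear map $\Sk$ is a short sketch of a measure. The map $\Val_i$ attaches the values of $h_i$ to the sketched points, and $\Mean$ averages the best ones. These objects are constructed in Lemmas~\ref{lem:sketch}--\ref{lem:key}.

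\begin{algorithm}[ht]
\caption{Key oracle}\label{algo:key}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\theta_i$ and $w_i$ at agent $i$, and a sparsity level $j$.
\STATE Agent $i$ forms the measure $\mu_i$ of \eqref{eq:softlist}, which approximates $\Lambda_j(w_i)$.
\STATE Sum over the network: $u=\sum_i\Sk(\mu_i)$.
\STATE Sum over the network: $u'=\frac1n\sum_i\Val_i(\theta_i,u)$. Set $y^\circ=\Mean(u,u')$.
\STATE Sum over the network: $e=\frac1n\sum_i\nabla_yh_i(\theta_i,y^\circ)$.
\STATE {\bfseries Output:} $\Proj_{\cY}(y^\circ-e/L)$ at every agent.
\end{algorithmic}
\end{algorithm}

\subsection{The algorithm and its optimality}
Algorithm~\ref{algo:main} divides the sparsity by $C$ in each stage. At the end, either some key was nearly optimal, or every agent has a short nonzero vector that locates its input.

\begin{algorithm}[ht]
\caption{Trim-or-Solve}\label{algo:main}
\begin{algorithmic}[1]
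\STATE {\bfseries Input:} $\theta_i$ at agent $i$. Set $r=\lceil\log_C(m+1)\rceil$ and $j_\tau=2qC^{r+1-\tau}$.
\STATE Let $w_i^{(0)}$ be the barycentric coordinates of $\theta_i$.
\FOR{$\tau=1,\dots,r$}
\STATE Run Algorithm~\ref{algo:key} with $w_i^{(\tau-1)}$ and $j_\tau$ to get $y^{(\tau)}$.
\STATE $w_i^{(\tau)}=\Trim_{j_\tau}(w_i^{(\tau-1)},y^{(\tau)})$.
\ENDFOR
\STATE Share the sparse vectors $w_i^{(r)}$, and compute $y^{(r+1)}$ from them by \eqref{eq:decode}.
\STATE Evaluate $h$ at $y^{(1)},\dots,y^{(r+1)}$.
\STATE {\bfseries Output:} the average $\hat y$ of these points with weights proportional to $\exp(-\frac{r+1}{\epsilon}h(\theta,y^{(\tau)}))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every problem class \eqref{eq:convex}, every connected graph and every $\epsilon>0$, Algorithm~\ref{algo:main} can be implemented under Assumptions~\ref{assump:network} and~\ref{assump:cont} in at most
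\[
20n\big(4\lceil\log_C(m+1)\rceil+2\big)
\]
rounds, so that $\gap(\theta,\hat y)\le2\epsilon$ for all $\theta\in\cP^n$.
\end{theorem}

The number of rounds does not involve $\epsilon$, $L$, the diameter of $\cY$ or a strong convexity constant. The next theorem shows that the dependence on the dimension cannot be removed as well.

\begin{theorem}\label{thm:lower}
Let the graph be a ring, $\kappa\ge36$ and $0<\epsilon\le\frac1{12}$. If an integer $k$ satisfies
\[
2\le k\le\Big\lfloor\frac{\sqrt\kappa}3\Big\rfloor\Big\lfloor\log_4\frac1{3\epsilon}\Big\rfloor
\qquad\text{and}\qquad q\ge(nCk)^{8k},
\]
then $R\ge nk/16$.
\end{theorem}

Together they give our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that on a ring, for $\kappa\ge36$ and $0<\epsilon\le\frac1{12}$,
\[
c_1n\min\Big\{\sqrt\kappa\log\frac1\epsilon,\ 1+\frac{\log q}{\log(nC\log q)}\Big\}
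\le R\le
c_2n\min\Big\{\sqrt\kappa\log\frac1\epsilon,\ 1+\frac{\log q}{\log C}\Big\}.
\]
The two sides agree up to a constant factor when $C\ge\max\{n,\log q\}$. The upper bound holds on every connected graph, and is attained with messages and outputs that are polynomials.
\end{theorem}

For fixed $n$, the theorem has three consequences.
\begin{itemize}[leftmargin=*]
\item If $C$, $\kappa$ and $\epsilon$ are fixed and $q\to\infty$, no continuous algorithm improves on Chebyshev iteration by more than a constant factor.
\item If $q$ is polynomial in $\kappa$, the complexity is only $\cO(\log\kappa)$. The span assumption is then essential to the classical bound.
\item For fixed $0<\alpha\le1$ and large $q$, messages of $q^{1+\alpha}$ numbers give $\Theta(1/\alpha)$ rounds in the worst case over $\kappa$ and $\epsilon$. This interpolates between vectors and matrices.
\end{itemize}

\subsection{Consequences for decentralized bilevel optimization}
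Suppose that $f_i$ and $g_i$ have a public form and depend on private data $\theta_i$ in a compact set $\cP\subset\R^m$. Empirical losses on bounded data are the main example. Assume that the functions and the derivatives named below are jointly continuous in $(\theta_i,x,y)$. Assume also, uniformly in $\theta_i$, that $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz and that $g_i$ is strongly convex in $y$. Then $\nabla\Phi$ is bounded and $L_\Phi$-Lipschitz for some $L_\Phi$; see \citet{chen2023}.

\begin{corollary}\label{cor:bilevel}
Allow $C\max\{p,q\}$ numbers per message. For every ball in $\R^p$ and every $\epsilon>0$, a continuous algorithm computes $\nabla\Phi(x)$ to within $\epsilon$, at any public point $x$ of the ball, in
\[
\cO\Big(n\Big(1+\frac{\log(m+p+q)}{\log C}\Big)\Big)
\]
rounds. If $\Phi(0)-\inf\Phi\le\Delta_\Phi$, then $\cO(1+L_\Phi\Delta_\Phi/\epsilon)$ hypergradient computations produce iterates with $\min_k\|\nabla\Phi(x_k)\|^2\le\epsilon$. Conversely, the lower bound of Theorem~\ref{thm:main} applies to computing one hypergradient when $p=q$, even for linear $f_i$ and quadratic $g_i$.
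\end{corollary}

In this model, the global lower level problem therefore costs only a logarithmic factor in rounds over running gradient descent on an average of local functions. The condition number enters only through $L_\Phi$.

\subsection{Proof sketch}
\subsubsection{Upper bound}
Let $\Omega_\tau$ be the set of inputs on which none of the first $\tau$ keys has gap below $\epsilon$. We show that every $w_i^{(\tau)}$ is nonzero on $\Omega_\tau$. Because $\Omega_\tau$ is compact, the next key oracle only has to be correct on a compact set of nonzero vectors. Elsewhere it is defined by continuous extension.

\subsubsection{Lower bound}
We embed in $z$ a product $M_k\cdots M_1e_1$ whose factors alternate between two players. The inputs are parametrized by a product of spheres, with $\nu$ spheres per factor. Reversing a sphere changes only its own factor. The Borsuk--Ulam theorem then gives an orbit of inputs on which the first $\tau$ rounds reveal nothing about the later factors.

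The saving comes from the order of play. The owner of $M_l$ cannot yet distinguish the $2^\nu$ versions of $M_{l-1}$, so hiding $M_l$ takes $2^\nu$ times fewer equations than it otherwise would. This keeps the dimensions of the spheres small enough for the $2^{k\nu}$ products on each orbit to be nearly orthonormal on average. We need $2^\nu\ge\mathrm{poly}(nCk)$ and, roughly, $2^{k\nu}\le q$.

\section{Conclusion}
We have determined the cost in rounds of replacing matrices by vectors in decentralized hypergradient estimation, for all continuous algorithms. The cost is governed by the condition number in very high dimension, and never exceeds a multiple of the logarithm of the dimension. Three questions remain in this model. A factor $\log\log q$ separates our bounds when $C$ is constant. On graphs of small diameter, we do not know whether the factor $n$ in Theorem~\ref{thm:upper} is needed. We also do not know whether two agents can manage with $o(q\log q)$ numbers in total when rounds are free.

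\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Analysis}
Lemmas~\ref{lem:factor}--\ref{lem:sketch} are standard tools. Lemmas~\ref{lem:list}--\ref{lem:key} lead to Theorem~\ref{thm:upper}, and Lemmas~\ref{lem:BU}--\ref{lem:embed} lead to Theorem~\ref{thm:lower}. The remaining statements are proved in Section~\ref{sec:rest}.

\subsection{Auxiliary results}
\begin{lemma}\label{lem:factor}
Let $Z$ be compact, and let $a,b$ be continuous maps from $Z$ to Euclidean spaces such that $a(\zeta)=a(\zeta')$ implies $b(\zeta)=b(\zeta')$. Then $b=F\circ a$ for a continuous map $F$ defined on the whole target space of $a$. If $b$ takes values in a closed convex set, so can $F$.
\end{lemma}
\begin{proof}
The map $a:Z\to a(Z)$ is closed, hence a quotient map, so the induced map on $a(Z)$ is continuous. Extend it by Tietze's theorem, and project onto the convex set.
\end{proof}

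\begin{lemma}\label{lem:generic}
Let $Z$ be a smooth manifold, and let $F:Z\to\R^{M\times c}$ be smooth, with $F(\zeta)$ of rank $c$ for all $\zeta$. If $\dim Z<cd$, then some $A\in\R^{d\times M}$ satisfies $AF(\zeta)\ne0$ for all $\zeta$.
\end{lemma}
\begin{proof}
The pairs $(\zeta,A)$ with $AF(\zeta)=0$ form a vector bundle over $Z$ of total dimension $\dim Z+dM-cd<dM$. By Sard's theorem its projection to $\R^{d\times M}$ has measure zero.
\end{proof}

\begin{lemma}\label{lem:sketch}
For every $s\ge1$ there is a polynomial map $\varphi:\R^q\to\R^{2s(q+1)+1}$ such that $\Sk(\mu)=\int\varphi\,d\mu$ is injective on the signed measures supported on at most $s$ points.
\end{lemma}
\begin{proof}
Let $\varphi_0(y)$ list the monomials of degree less than $2s$. Define $F$ on $\R^{2s(q+1)}$ by $F((\alpha_l,y^l)_{l\le2s})=\sum_l\alpha_l\varphi_0(y^l)$. Among at most $2s$ distinct points, any one is separated from the others by a polynomial of degree less than $2s$ that vanishes on the others. So $F\ne0$ whenever $\sum_l\alpha_l\delta_{y^l}\ne0$. Apply Lemma~\ref{lem:generic} with $c=1$ on the open set $\{F\ne0\}$, and put $\varphi=A\varphi_0$.
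\end{proof}

\subsection{Upper bound}
\begin{lemma}\label{lem:list}
Let $w\in\R_+^N$ be nonzero. For $y\ne y'$, at most $q$ indices attain the maximum in both $w^y$ and $w^{y'}$. If $w$ is $Cj$-sparse and $j\ge2Cq$, then $|\Lambda_j(w)|<2C$.
\end{lemma}
\begin{proof}
A common maximizer $v$ has $w_v>0$, and therefore
\[
\sum_{l=1}^q(y_l-y_l')v^l=\ln\frac{\max w^y}{\max w^{y'}}.
\]
The left side is a nonconstant polynomial in $v$ of degree at most $q$. This proves the first claim. If the list had $2C$ points, their sets of maximizers would together contain at least
\[
2C(j+1)-\binom{2C}{2}q>2Cj-2C^2q\ge Cj
\]
indices. All of them lie in the support of $w$, which is a contradiction.
\end{proof}

We use the following estimate twice. Let $h$ be convex, $\beta>0$, and $t_l\ge h(y^l)$. Let $\alpha_l\ge0$ with $\sum_l\alpha_l\le M$, and suppose that $\alpha_1\ge1$ and $t_1=h(y^1)$. Since $te^{-\beta t}\le1/(e\beta)$ for $t\ge0$,
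\begin{equation}\label{eq:gibbs}
h\Big(\frac{\sum_l\alpha_le^{-\beta t_l}y^l}{\sum_l\alpha_le^{-\beta t_l}}\Big)-h(y^1)
\le\sum_l\alpha_l(t_l-t_1)_+e^{-\beta(t_l-t_1)}<\frac M\beta.
\end{equation}
Fix a point $\bar y\in\cY$, and fix $\Sk$ from Lemma~\ref{lem:sketch} with $s=2Cn$. Write $\Key(\theta,u)$ for the output of lines 4--6 of Algorithm~\ref{algo:key}. We first design these lines for exactly sparse measures.

\begin{lemma}\label{lem:exact}
Let $M\ge1$, and let $\cM$ be the set of nonnegative measures on $\cY$ supported on at most $2Cn$ points, with total mass at most $M$. There are continuous maps $\Val_i$ and $\Mean$, defined for all values of the sketches, with the following property. If $\theta\in\cP^n$, $\mu\in\cM$, and $y=\Key(\theta,\Sk(\mu))$ satisfies $\mu(\{y\})\ge1$, then $\gap(\theta,y)<\epsilon$.
\end{lemma}
\begin{proof}
Parametrize $\cM$ by the compact set of masses and locations. Let $B$ bound $h$ from above on $\cP^n\times\cY$, and let $D$ be the diameter of $\cY$. Put
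\[
\gamma=\max_{t\in[0,1]}\big(t\epsilon-\tfrac12Lt^2D^2\big)>0,\qquad\beta=\frac{M+1}\gamma.
\]
The sketch $\Sk(\mu)$ determines $\mu$. So Lemma~\ref{lem:factor} gives a continuous $\Val_i$ with
\[
\Val_i(\theta_i,\Sk(\mu))=\Sk\big(h_i(\theta_i,\cdot)\,\mu\big)\qquad\text{on }\cP\times\cM.
\]
By linearity, line 4 then computes $u'=\Sk(h(\theta,\cdot)\mu)$. The pair $(u,u')$ determines $\mu$ and the values of $h(\theta,\cdot)$ on its support. Lemma~\ref{lem:factor} therefore gives a continuous $\cY$-valued map $\Mean$ such that, on $\cP^n\times\cM$,
\[
y^\circ=\Mean(u,u')=\frac{e^{-\beta B}\bar y+\int y'e^{-\beta h(\theta,y')}\,d\mu(y')}{e^{-\beta B}+\int e^{-\beta h(\theta,y')}\,d\mu(y')}.
\]
If $\mu(\{y\})\ge1$, then \eqref{eq:gibbs} gives $h(\theta,y^\circ)<h(\theta,y)+\gamma$.

On the other hand, the projected gradient step $y$ minimizes the quadratic upper bound of $h$ at $y^\circ$ over $\cY$. Compare it with the points on the segment from $y^\circ$ to a minimizer. By convexity,
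\[
h(\theta,y)\le h(\theta,y^\circ)-t\gap(\theta,y^\circ)+\tfrac12Lt^2D^2\qquad\text{for all }t\in[0,1].
\]
Suppose that $\gap(\theta,y)\ge\epsilon$. Taking $t=0$ shows $\gap(\theta,y^\circ)\ge\epsilon$. The best $t$ then gives $h(\theta,y)\le h(\theta,y^\circ)-\gamma$, a contradiction.
\end{proof}

The next lemma removes the discontinuity of the lists.

\begin{lemma}\label{lem:key}
Let $j\ge2Cq$, and let $\cW\subset\R_+^N$ be a compact set of nonzero $Cj$-sparse vectors. Algorithm~\ref{algo:key} can be implemented with maps that are continuous for all $w_i\in\R^N$, so that its output $y$ has the following property. For all $\theta\in\cP^n$ and $w_1,\dots,w_n\in\cW$, either $\gap(\theta,y)<\epsilon$, or $y\notin\Lambda_j(w_i)$ for every $i$.
\end{lemma}
\begin{proof}
For a set $S$ of $j+1$ indices, consider the pairs $(w,y)\in\cW\times\cY$ for which every index in $S$ attains the maximum of $w^y$. These pairs form a compact set. Let $\Gamma_S$ be its projection to $\cW$, and discard every $S$ for which $\Gamma_S$ is empty. Since $j+1>q$, Lemma~\ref{lem:list} shows that $w$ determines $y$ in such a pair. By Lemma~\ref{lem:factor}, $y=y_S(w)$ for a continuous $y_S:\R^N\to\cY$. Thus
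\begin{equation}\label{eq:listrep}
\Lambda_j(w)=\{y_S(w):\ w\in\Gamma_S\}\qquad\text{for }w\in\cW.
\end{equation}
Fix $\Val_i$ and $\Mean$ from Lemma~\ref{lem:exact} with $M=n2^N$. For $\eta>0$ define
\begin{equation}\label{eq:softlist}
\mu_i=\sum_S\alpha_{i,S}\,\delta_{y_S(w_i)},\qquad
\alpha_{i,S}=\Big(1-\frac{\dist(w_i,\Gamma_S)}\eta\Big)_+.
\end{equation}
Then $\Sk(\mu_i)$ is continuous in $w_i$. Note that the continuous map $\Key$ does not depend on $\eta$. We claim that some $\eta$ works.

If not, take $\eta\to0$ along a sequence, with a counterexample $(\theta,w_1,\dots,w_n)$ for each value. By \eqref{eq:listrep}, each counterexample has a pair $(i,S)$ with
\begin{equation}\label{eq:bad}
w_i\in\Gamma_S,\qquad\Key\Big(\theta,\sum_{i'}\Sk(\mu_{i'})\Big)=y_S(w_i),\qquad\gap(\theta,y_S(w_i))\ge\epsilon.
\end{equation}
Pass to a subsequence on which $(i,S)$ is constant, and on which $\theta$, all $w_{i'}$ and all coefficients $\alpha_{i',S'}$ converge. Let $\mu=\sum_{i',S'}\alpha_{i',S'}\delta_{y_{S'}(w_{i'})}$ be formed from the limits.

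A limiting coefficient $\alpha_{i',S'}$ is positive only if the limit $w_{i'}$ lies in $\Gamma_{S'}$. So $\mu$ is supported on the union of the $n$ limiting lists, and $\mu\in\cM$ by Lemma~\ref{lem:list}. Also $\alpha_{i,S}=1$, so $\mu(\{y_S(w_i)\})\ge1$. Passing to the limit in \eqref{eq:bad} gives $\Key(\theta,\Sk(\mu))=y_S(w_i)$, with gap at least $\epsilon$. This contradicts Lemma~\ref{lem:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Initialization.} For each vertex $v$ of the triangulation, let $\theta^v$ be a nearest point of $\cP$. If $v$ is in the support of $w_i^{(0)}$, then $\|\theta^v-\theta_i\|$ is at most twice the mesh size. By uniform continuity, we can choose the mesh so that in this case
\begin{equation}\label{eq:mesh}
|h_i(\theta^v,y)-h_i(\theta_i,y)|\le\epsilon/2\qquad\text{for all }y\in\cY.
\end{equation}
We also take $N>j_0$. Note that $j_0\ge m+1$, $j_{\tau-1}=Cj_\tau$ and $j_r=2Cq$.

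\emph{Stages.} We construct the stages in order, so that the keys and the vectors $w_i^{(\tau)}$ are continuous in $\theta$. The sets
\[
\Omega_\tau=\{\theta\in\cP^n:\ \gap(\theta,y^{(\sigma)})\ge\epsilon\text{ for }1\le\sigma\le\tau\}
\]
are then compact. We maintain that every $w_i^{(\tau)}$ is nonzero on $\Omega_\tau$. This holds for $\tau=0$. At stage $\tau$, apply Lemma~\ref{lem:key} with $j=j_\tau$ and $\cW=\bigcup_iw_i^{(\tau-1)}(\Omega_{\tau-1})$. On $\Omega_\tau$ the new key lies on no list, so every $w_i^{(\tau)}$ is nonzero.

\emph{Decoding.} Agent $i$ publishes the numbers $\sum_vv^lw_{i,v}^{(r)}$ for $0\le l<2j_r$. They determine the $j_r$-sparse vector $w_i^{(r)}$, because Vandermonde matrices are invertible. For each tuple $\mathbf v=(v_1,\dots,v_n)$, fix a minimizer $y_{\mathbf v}$ of $\sum_ih_i(\theta^{v_i},\cdot)$ over $\cY$. Put $W_{\mathbf v}=\prod_iw^{(r)}_{i,v_i}$ and $W=\sum_{\mathbf v}W_{\mathbf v}$. By compactness there is $W_0>0$ with $W\ge W_0$ on $\Omega_r$. Define
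\begin{equation}\label{eq:decode}
y^{(r+1)}=\frac{\sum_{\mathbf v}W_{\mathbf v}y_{\mathbf v}+(W_0-W)_+\,\bar y}{\max\{W,W_0\}}\in\cY.
\end{equation}
By Lemma~\ref{lem:factor}, this is a continuous function of the published numbers.

If $W_{\mathbf v}>0$, then $\gap(\theta,y_{\mathbf v})\le\epsilon$ by \eqref{eq:mesh}. By convexity, $\gap(\theta,y^{(r+1)})\le\epsilon$ on $\Omega_r$. Outside $\Omega_r$, one of the keys has gap below $\epsilon$. In both cases, \eqref{eq:gibbs} with $M=r+1$ and $\beta=(r+1)/\epsilon$ gives $\gap(\theta,\hat y)\le2\epsilon$.

\emph{Communication.} The algorithm uses $3r$ network sums in the stages and $r+1$ for the final values. One more sum publishes the decoding data, with each agent writing in its own block of coordinates. Every summed vector has at most $4Cn(q+1)+1\le9Cnq$ entries, so it splits into $9n$ packets of $Cq$ numbers. Adding the packets up a spanning tree in a pipeline takes at most $10n$ rounds, and so does broadcasting the result. The total is at most $20n(4r+2)$ rounds.
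\end{proof}

\subsection{Lower bound}
Let $X=S^{d_1}\times\dots\times S^{d_U}$ be a product of unit spheres. The group $G=\{\pm1\}^U$ acts on it by $g\xi=(g_u\xi_u)_u$. For $S\subseteq\{1,\dots,U\}$ put $\chi_S(g)=\prod_{u\in S}g_u$. We say that $F:X\to\R$ has \emph{type} $S$ if $F(g\xi)=\chi_S(g)F(\xi)$ for all $g$ and $\xi$. The following is a case of the results of \citet{fadell1988} and \citet{ramos1996}.

\begin{lemma}\label{lem:BU}
Consider finitely many continuous functions on $X$, each with a nonempty type. Suppose that for every $u$, at most $d_u$ of them have a type with largest element $u$. Then they have a common zero.
\end{lemma}
\begin{proof}
The quotient $X/G$ is a product of real projective spaces, with cohomology ring $\mathbb F_2[a_1,\dots,a_U]/(a_u^{d_u+1})_u$. A function of type $S$ is a section of a line bundle with first Stiefel--Whitney class $\sum_{u\in S}a_u$. The top class of the direct sum of these bundles is the product of these linear forms. In the lexicographic order with $a_U>\dots>a_1$, its leading monomial is $\prod_ua_u^{n_u}$, where $n_u\le d_u$ counts the types with largest element $u$. So the class is nonzero, and the bundle has no nowhere vanishing section \citep[\S4]{milnor1974}.
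\end{proof}

We now fix the parameters. Let $k\ge2$ and $t\ge d$ be integers with
\begin{equation}\label{eq:size}
d\ge2\,(64k^3t/d)^k.
\end{equation}
Choose an integer $\nu$ with $32k^3t/d\le2^\nu\le64k^3t/d$. Put $U=k\nu$, and say that the index $u$ belongs to \emph{layer} $\lceil u/\nu\rceil$. Set
\[
d_u=0\quad(u\le\nu),\qquad d_u=kt\,2^{u-1-\nu}\quad(u>\nu),\qquad s_l=2^{l\nu},\qquad\zeta=\frac1{16k^2}.
\]
Let $X_l$ be the product of the spheres in the first $l$ layers. Let $G_l\subseteq G$ be the subgroup of order $s_l$ that acts only on these spheres. Then
\begin{equation}\label{eq:dims}
s_l\le d/2,\qquad\dim X_l\le kt\,s_l2^{-\nu}\le\zeta s_ld/2.
\end{equation}

\begin{lemma}\label{lem:family}
There are continuous maps $M_1,\dots,M_k:X\to\R^{d\times d}$, with $\|M_l(\xi)\|\le1$, such that for every $\xi\in X$:
\begin{enumerate}[label=(\roman*)]
\item As a function of $g$, the matrix $M_l(g\xi)$ depends only on the signs in layer $l$.
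\item If $o:G\to\R^d$ does not depend on the signs in layer $k$, then $\|o(g)-M_k(g\xi)\cdots M_1(g\xi)e_1\|>\frac12$ for some $g\in G$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: nearly orthonormal vectors on each orbit.} For $1\le l\le k$, let
\[
\psi_l(\xi)=\bigotimes_{u\le l\nu}\tfrac1{\sqrt2}(1,\xi_u).
\]
Since $(1,\xi_u)$ and $(1,-\xi_u)$ are orthogonal, the vectors $\psi_l(g\xi)$, $g\in G_l$, are orthonormal. Let $\Psi_l(\xi)$ be the matrix with these columns.

Put $c=\lfloor\zeta s_l\rfloor+1$. Consider the pairs $(\xi,V)$ with $\xi\in X_l$ and $V\in\R^{s_l\times c}$ of rank $c$. By \eqref{eq:dims}, they form a manifold of dimension $\dim X_l+cs_l<cd$. Apply Lemma~\ref{lem:generic} to $\Psi_l(\xi)V$. It gives a matrix $A_l$ with $d$ rows such that the kernel of $Z_l(\xi)=A_l\Psi_l(\xi)$ has dimension at most $c-1$ for all $\xi$. By compactness, there is $\sigma>0$ such that at most $c-1\le\zeta s_l$ singular values of any $Z_l(\xi)$ are below $\sigma$. Define
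\[
Y_l(\xi)=Z_l(\xi)\,\phi\big(Z_l(\xi)\T Z_l(\xi)\big),\qquad\phi(\lambda)=\max\{\lambda,\sigma^2\}^{-1/2}.
\]
Then $Y_l$ is continuous, $\|Y_l\|\le1$, and all but at most $\zeta s_l$ of its $s_l$ singular values equal $1$. In particular,
\begin{equation}\label{eq:defect}
\|Y_l\T Y_l-I\|_F\le\sqrt{\zeta s_l}.
\end{equation}
Replacing $\xi$ by $g\xi$ with $g\in G_l$ permutes the columns of $\Psi_l$, and permutes those of $Y_l$ in the same way. Hence column $g$ of $Y_l(\xi)$ equals $x_l(g\xi)$, where $x_l$ is the column indexed by the identity. Set $Y_0=x_0=e_1$, so that \eqref{eq:defect} also holds for $l=0$.

\emph{Step 2: the matrices.} Define
\[
M_l(\xi)=\sum_{g\in G_{l-1}}x_l(g\xi)\,x_{l-1}(g\xi)\T.
\]
This is invariant under $G_{l-1}$ and does not involve the layers after $l$, which proves (i). For a choice $\gamma$ of the signs in layer $l$, let $Y_l^\gamma$ be the corresponding block of $s_{l-1}$ columns of $Y_l$. Then $M_l(\gamma\xi)=Y_l^\gamma(\xi)Y_{l-1}(\xi)\T$, which has norm at most $1$.

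\emph{Step 3: the products.} Fix $\xi$. Let $P_l$ have columns $M_l(g\xi)\cdots M_1(g\xi)e_1$ for $g\in G_l$, with $P_0=e_1$. By (i), $P_l^\gamma=Y_l^\gamma Y_{l-1}\T P_{l-1}$. Therefore
\[
P_l^\gamma-Y_l^\gamma=Y_l^\gamma\big[Y_{l-1}\T(P_{l-1}-Y_{l-1})+(Y_{l-1}\T Y_{l-1}-I)\big].
\]
Take Frobenius norms, use \eqref{eq:defect}, and sum the squares over the $2^\nu$ choices of $\gamma$. This gives
\[
\frac{\|P_l-Y_l\|_F}{\sqrt{s_l}}\le\frac{\|P_{l-1}-Y_{l-1}\|_F}{\sqrt{s_{l-1}}}+\sqrt\zeta,
\qquad\text{so}\qquad\frac{\|P_k-Y_k\|_F}{\sqrt{s_k}}\le k\sqrt\zeta=\frac14.
\]
The matrix $O$ with columns $o(g)$ has rank at most $s_k2^{-\nu}$. By the Eckart--Young theorem,
\[
\|O-Y_k\|_F^2\ge s_k(1-\zeta-2^{-\nu})>0.81\,s_k.
\]
Thus $\|O-P_k\|_F>0.65\sqrt{s_k}$, and some column of $O-P_k$ has norm above $\frac12$.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose that player $1$ holds the odd-numbered and player $2$ the even-numbered matrices among $M_1,\dots,M_k\in\R^{d\times d}$, each of norm at most $1$. In each round, each player sends $t$ numbers that depend continuously on its matrices and on the earlier messages. Under \eqref{eq:size}, no protocol with $k-1$ rounds lets both players always output $M_k\cdots M_1e_1$ to within $\frac12$.
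\end{lemma}
\begin{proof}
Run the protocol on the inputs of Lemma~\ref{lem:family}. Let $m_\tau^a(\xi)\in\R^t$ be the message of player $a$ in round $\tau$. It is continuous in $\xi$. Every coordinate of the Fourier coefficient
\[
\hat m^a_{\tau,S}(\xi)=\sum_{g\in G}\chi_S(g)\,m^a_\tau(g\xi)
\]
has type $S$. We impose the equation $\hat m^a_{\tau,S}(\xi)=0$ whenever
\begin{equation}\label{eq:imposed}
\max S\text{ is in a layer }l>\tau,\qquad\text{player $a$ holds }M_l,\qquad S\text{ does not meet layer }l-1.
\end{equation}
Here $\tau\ge1$, so $l\ge2$. For $u>\nu$, there are $2^{u-1-\nu}$ such sets with largest element $u$, and fewer than $k$ rounds. So at most $kt\,2^{u-1-\nu}=d_u$ scalar equations have largest element $u$. By Lemma~\ref{lem:BU}, some $\xi$ satisfies all of them.

For this $\xi$, we claim that $m^a_\tau(g\xi)$ depends only on the signs of $g$ in layers $1,\dots,\tau$. Assume the claim for the rounds before $\tau$. The message $m_\tau^a(g\xi)$ is determined by the earlier messages and by the matrices of player $a$. So it does not depend on the signs in any layer $l'\ge\tau$ that belongs to the other player.

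Let $S$ have its largest element in a layer $l>\tau$. If $S$ meets one of those layers $l'$, then $\hat m^a_{\tau,S}(\xi)=0$ automatically. Otherwise player $a$ holds $M_l$, and $S$ misses layer $l-1\ge\tau$, which belongs to the other player. The coefficient then vanishes by \eqref{eq:imposed}. Fourier inversion on $G$ proves the claim.

After $k-1$ rounds, the transcript does not depend on the signs in layer $k$. Neither does the output of the player who does not hold $M_k$. By Lemma~\ref{lem:family}(ii), this output has error above $\frac12$ on some input $g\xi$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $V_1,V_2$ be disjoint sets of agents with $|V_1|=|V_2|\ge n/4$. Let $2\le a\le k$, $9a^2\le\kappa$, $3\epsilon\le4^{-k/a}$ and $q\ge(2k+1)d$. The inputs of Lemma~\ref{lem:chain} can be mapped continuously to HIGP inputs that satisfy Assumption~\ref{assump:data} and $\|z\|\le1$, such that:
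\begin{enumerate}[label=(\roman*)]
\item The data in $V_1$ depend only on player $1$'s matrices, the data in $V_2$ depend only on player $2$'s, and all other data are fixed.
\item A fixed linear map takes every $\hat z$ with $\|\hat z-z\|\le\epsilon$ to within $\frac12$ of $M_k\cdots M_1e_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use blocks $y_0,\dots,y_{2k}\in\R^d$. On the remaining coordinates take $H_i=I$ and $b_i=0$. Put $\omega=1-1/a$, and $M_l=I$ for $k<l\le2k$. For $1\le l\le2k$ define
\begin{align*}
Q_l(y)&=\|y_l-\omega M_ly_{l-1}\|^2-(1-\omega)\|y_l\|^2+\omega(1-\omega)\|y_{l-1}\|^2\\
&=\omega\|y_l-M_ly_{l-1}\|^2+\omega(1-\omega)\big(\|y_{l-1}\|^2-\|M_ly_{l-1}\|^2\big).
\end{align*}
The second line shows $Q_l\ge0$. Expanding the first gives $Q_l\le2(\|y_l\|^2+\|y_{l-1}\|^2)$. Let
\[
Q_0(y)=(1-\omega+\omega^2)\|y_0\|^2+(1-\omega)^2\sum_{l=1}^{2k-1}\|y_l\|^2+(1-\omega)\|y_{2k}\|^2.
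\]
Its coefficients lie in $[a^{-2},1]$, and
\begin{equation}\label{eq:sumQ}
\sum_{l=0}^{2k}Q_l(y)=\|y_0\|^2+\sum_{l=1}^{2k}\|y_l-\omega M_ly_{l-1}\|^2.
\end{equation}
For $i\in V_1$, set $y\T H_iy=a^2\big(Q_0+\frac n{|V_1|}\sum_{l\text{ odd}}Q_l\big)$. For $i\in V_2$, use the even $l\ge2$ instead. For the other agents, set $y\T H_iy=a^2Q_0$. Terms $Q_l$ with $l\ge1$ of equal parity involve disjoint blocks, so $I\preceq H_i\preceq9a^2I$. Let $b_i=a^2\sqrt{1-\omega^2}\,(e_1,0,\dots,0)$ for all $i$.

The average of the forms $y\T H_iy$ is $a^2$ times \eqref{eq:sumQ}. Minimizing the average quadratic therefore gives
\[
z_l=\pi_lM_l\cdots M_1e_1,\qquad\pi_l=\sqrt{1-\omega^2}\,\omega^l,
\]
and so $\|z\|\le1$. Since $\frac14\le\omega^a\le\frac1e$ and $k\ge a$,
\[
\Pi^2:=\sum_{l=k}^{2k}\pi_l^2=\omega^{2k}(1-\omega^{2k+2})\ge(3\epsilon)^2(1-e^{-2})>4\epsilon^2.
\]
By the Cauchy--Schwarz inequality, $\Pi^{-2}\sum_{l=k}^{2k}\pi_l\hat z_l$ is within $\epsilon/\Pi<\frac12$ of $M_k\cdots M_1e_1$.
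\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $V_1=\{1,\dots,\lceil n/4\rceil\}$, and let $V_2$ be its shift by $\lfloor n/2\rfloor$. These arcs are disjoint. Their distance is $\Delta=\lfloor n/2\rfloor+1-\lceil n/4\rceil$, which lies in $[n/8,n/2]$.

Put $d=\lfloor q/(2k+1)\rfloor\ge q/(5k)$ and $t=nCq$. Since $nCk\ge8$,
\[
10k\,(64k^3t/d)^k\le10k\,(320k^4nC)^k\le(nCk)^{8k}\le q,
\]
so \eqref{eq:size} holds. Put $a=\min\{k,\lfloor\sqrt\kappa/3\rfloor\}$. Then $k/a\le\lfloor\log_4\frac1{3\epsilon}\rfloor$, so Lemma~\ref{lem:embed} applies.

Suppose that a network algorithm uses at most $(k-1)\Delta$ rounds. The two players simulate it as follows. In their round $\tau$, each player sends all the messages that leave its arc during network rounds $(\tau-1)\Delta+1,\dots,\tau\Delta$. These are at most $2\Delta Cq\le t$ numbers.

The arcs are at distance $\Delta$. So these messages depend on the other arc only through messages that left it by network round $(\tau-1)\Delta$. The player has already received those, and the data outside the arcs are fixed. Each player can therefore compute its message, and does so continuously.

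After $k-1$ rounds, each player can compute the outputs of its own agents. By Lemma~\ref{lem:embed}(ii), this contradicts Lemma~\ref{lem:chain}. Hence $R>(k-1)\Delta\ge nk/16$.
\end{proof}

\subsection{Remaining proofs}\label{sec:rest}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Chebyshev iteration started at $0$ has error at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T\|z\|$ after $T$ steps. Each step needs one network sum of a vector, which takes $\cO(n)$ rounds. Its messages are polynomials.

For the other term, apply Theorem~\ref{thm:upper} with $\cY$ the ball of radius $\kappa$, which contains $z$, and with tolerance $\epsilon^2/16$. Strong convexity gives $\|\hat y-z\|\le\epsilon/2$. This algorithm is a finite composition of continuous maps, run on a compact set of inputs. Extend each map to a whole Euclidean space, and approximate it by polynomials uniformly on a large ball. By induction on the rounds, all messages and outputs converge uniformly as the approximations improve. So some polynomial algorithm has error at most $\epsilon$.

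\emph{Lower bound.} Take
\[
k=\min\Big\{\Big\lfloor\frac{\sqrt\kappa}3\Big\rfloor\Big\lfloor\log_4\frac1{3\epsilon}\Big\rfloor,\ \Big\lfloor\frac{\log q}{8\log(nC\log q)}\Big\rfloor\Big\}.
\]
If $k\ge2$, then $k\le\log q$ gives $(nCk)^{8k}\le q$, and Theorem~\ref{thm:lower} applies.

If $k<2$, the claimed bound is $\Omega(n)$. Take $H_i=I$ for all $i$. Let $b_i=e_1$ throughout $V_2$ or $b_i=-e_1$ throughout $V_2$, and $b_i=0$ elsewhere. The two solutions are at distance at least $\frac12>2\epsilon$. Agents in $V_1$ cannot distinguish them in fewer than $\Delta\ge n/8$ rounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bilevel}]
By compactness and strong convexity, all the relevant points $y^*(x)$ lie in one ball $\cY$. Apply Theorem~\ref{thm:upper} to the functions $g_i$, with the $m+p$ parameters $(\theta_i,x)$. The agents obtain a common $\hat y$ that is as close to $y^*(x)$ as we wish. Apply the theorem again, to the quadratics formed from the local derivatives at $(x,\hat y)$, to obtain $\hat z$. One more network sum evaluates \eqref{eq:z}. The error is $\cO(\|\hat y-y^*(x)\|)$ plus a multiple of the error of the second solve. Neither tolerance affects the number of rounds.

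Let $u_k$ be such an estimate at $x_k$, with squared error at most $\epsilon/2$. Starting from $x_0=0$, the step $x_{k+1}=x_k-u_k/L_\Phi$ satisfies
\[
\Phi(x_{k+1})\le\Phi(x_k)-\frac{\|\nabla\Phi(x_k)\|^2-\epsilon/2}{2L_\Phi}.
\]
So $1+\lceil4L_\Phi\Delta_\Phi/\epsilon\rceil$ steps suffice. Since $\nabla\Phi$ is bounded, the iterates stay in a ball known in advance.

For the converse, $f_i=b_i\T y$ and $g_i=\frac12y\T H_iy-x\T y$ give $\nabla\Phi(x)=z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logdet}]
The symmetric matrices $E$ with $\|E\|=1$ form a sphere of dimension $q(q+1)/2-1$. The transcript on input $(H_1,H_2)=(2I+E,2I-E)$ is continuous in $E$. If it has fewer than $q(q+1)/2$ entries, the Borsuk--Ulam theorem gives an $E$ with the same transcript as $-E$.

By induction on the rounds, all four inputs $(2I\pm E,2I\pm E)$ then have this transcript. For either value of $H_1$, agent $1$ gives the same output for both values of $H_2$. Hence $|\log\det(I\pm E/2)|\le\frac2{15}$. But the sum of these two log-determinants is $\log\det(I-E^2/4)\le\ln\frac34<-\frac4{15}$, a contradiction.
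\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{The continuity assumption}
Theorem~\ref{thm:lower} fails under each of the following relaxations of Assumption~\ref{assump:cont}.
\begin{itemize}[leftmargin=*]
\item With arbitrary encodings, an agent can round its input and send the index of the grid point as one number.
\item With randomization and a positive failure probability, it can do the same on a randomly shifted grid. The rounding map can be made continuous by changing it on a set that the input is unlikely to hit.
\item If messages are continuous in the agent's input but not in the messages received, the method of \citet{krieg2024} conveys the whole input with $\cO(\log m)$ numbers.
\end{itemize}
In all three models the Hessians themselves can be transmitted cheaply, so vector and matrix communication do not differ. Under Assumption~\ref{assump:cont} they do, by Proposition~\ref{prop:logdet} and Theorem~\ref{thm:lower}.

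\subsection{Computational complexity}
Algorithm~\ref{algo:main} uses a triangulation with exponentially many vertices, and several of its constants come from compactness. We give no bound on its local running time, on the precision it needs, or on the degrees of the polynomials in Theorem~\ref{thm:main}. The dependence on $\kappa$ and $\epsilon$ has moved into these quantities, which is why we report no experiments. What the algorithm establishes is that the length of a real message does not explain the factor $\sqrt\kappa\log\frac1\epsilon$ in polynomial dimension. A proof of that bound must use a further restriction, and continuity, smoothness and polynomial messages are not enough.

\end{document}
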